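# Stable Sample Compression with Noise: A Lossless Agnostic Reduction and Optimal Proper Learning of Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any learning rule with error $O((k+\log(1/\delta))/n)$ on noise-free data can be converted into an agnostic learner with excess risk
$$O\left(\sqrt{\frac{L\,(k+\log(1/\delta))}{n}}+\frac{k+\log(1/\delta)}{n}\right),$$
where $L$ is the best risk in the class. The new learner returns the output of the original rule on a subsample, and it needs no knowledge of $k$, $L$ or $\delta$. The reduction applies to every stable compression scheme and preserves properness. It gives proper agnostic learners for halfspaces with the minimax optimal rate, both in terms of the dimension and in terms of the margin. For the dimension bound, we also show that a classical rule is optimal: discard as few points as possible and run SVM on the rest.

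## 1 Introduction

Bousquet, Hanneke, Moran and Zhivotovskiy (2020) showed that the logarithmic factor in the sample compression bound of Littlestone and Warmuth (1986) disappears for *stable* schemes. These are the schemes $(\kappa,\rho)$ whose output does not change when points outside the compression set are deleted. A stable scheme of size $k$ that fits its sample has risk $O((k+\log(1/\delta))/n)$, and it follows that SVM is an optimal proper learner of halfspaces in the realizable case. Hanneke and Kontorovich (2021) applied the method to margin bounds. They also proved a Bernstein-type bound for stable schemes with nonzero training error.

That last bound compares a classifier's risk with its own training error. It does not provide a learner that competes with the best classifier in a class. The standard way to obtain one is to discard a smallest set of points that leaves a realizable sample, and to compress what remains (David, Moran and Yehudayoff, 2016). This destroys stability, because deleting an unselected point can change which points are discarded. The general compression bound then brings back a factor $\log n$. The guarantee one would like is
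$$R_P(\hat h)\le L+O\left(\sqrt{\frac{LD}{n}}+\frac Dn\right),\qquad D=k+\log\frac1\delta . \tag{1}$$
With $k$ the VC dimension, (1) is the minimax rate. It was attained only recently, by an improper learner (Mathiasen, Qian and Zhivotovskiy, 2026). For some classes no proper learner attains it (Hanneke, Larsen and Zhivotovskiy, 2024).

We give two kinds of results. The first is a general reduction. Every rule with the realizable rate $O(D/n)$ achieves (1) when it is run on a suitably chosen subsample. For a stable compression scheme, this means that (1) is reached by changing only the compression function. For Perceptron, it gives a halfspace satisfying (1) with $k=r^2/\gamma^2$ and with $L$ the best margin error. For general classes, it shows that optimal proper learning is possible with noise exactly when it is possible without noise.

The reduction works as follows. Let $G$ be the set of examples that the best classifier labels correctly. We would like to run the given rule on the sample points in $G$, and the difficulty is that there are too many guesses for which points these are. We therefore use batches of increasing size, and let the classifier learned from one batch identify the noisy points of the next. Either that classifier already beats the comparator, or its error set nearly equals the complement of $G$. In the second case it misses only a few noisy points. We remove these by dropping whole blocks of the batch, which costs a constant number of bits per missed point. Successive classifiers are close to one another, so a chaining argument selects among the guesses with no logarithmic loss.

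The second result concerns SVM itself. Cortes and Vapnik (1995) proposed removing a smallest set of training errors and taking the maximum margin separator of the remaining points. They introduced the soft margin as a tractable substitute for this rule. We prove that the original rule satisfies (1) with $k$ equal to the dimension.

Our results are statistical. Neither learner runs in polynomial time in general, and we have not optimized the constants.

## 2 Main Results

We state the results here, and prove them in Sections 3 and 4.

### 2.1 Notation

Let $\mathcal X$ be an instance space and $\mathcal Y$ an arbitrary label space. The *error set* of a classifier $h$ is $E(h)=\{(x,y):h(x)\ne y\}$, and its risk under a distribution $P$ is $R_P(h)=P(E(h))$. For a class $\mathcal H$, put $L_{\mathcal H}=\inf_{h\in\mathcal H}R_P(h)$. A distribution is *realizable* if some $h\in\mathcal H$ has risk zero.

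A *learning rule* maps each finite sequence of examples, including the empty one, to a classifier. It is *proper* if its outputs lie in $\mathcal H$. Subsets of a sample are sets of positions, kept in their original order. All sets and rules are assumed measurable. We write $\log u=\max\{\ln u,1\}$ and
$$\varepsilon_n(L,D)=\sqrt{LD/n}+D/n .$$
The letter $C$ and the notation $O(\cdot)$ hide only numerical constants.

### 2.2 A Lossless Reduction from Agnostic to Realizable Learning

Agnostic learning has been reduced to realizable learning through compression (David et al., 2016). It has also been reduced by running the realizable learner on many modified samples and validating the results (Hopkins, Kane, Lovett and Mahajan, 2022; Hanneke, Meng and Shaeiri, 2025). The latter approach is the closest to ours, and it also preserves the form of the output. None of these reductions gives (1).

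For binary VC classes, Hanneke et al. (2024) and Asilis, Høgsgaard and Velegkas (2025) obtained (1) in parts of the range of $L$. Mathiasen et al. (2026) obtained it throughout. The matching lower bound goes back to Devroye and Lugosi (1995).

**Definition 1.** Let $k\ge0$ and $c\ge1$. A rule $\mathcal A$ *learns a distribution $Q$ at rate $(k,c)$* if, for all integers $m\ge1$ and all $z>0$,
$$\Pr_{T\sim Q^m}\left(R_Q(\mathcal A(T))>\frac{k+cz}{m}\right)\le e^{-z}.$$

**Our contribution.** The following is the main theorem.

**Theorem 2.** *For every learning rule $\mathcal A$ there is a rule $\mathcal A^+$, depending only on $\mathcal A$, with two properties.*

1. *For every $S$, we have $\mathcal A^+(S)=\mathcal A(T)$ for some subsequence $T$ of $S$.*
2. *Let $P$ be any distribution, and let $G\subseteq\mathcal X\times\mathcal Y$ be any set of positive probability such that $\mathcal A$ learns $P(\cdot\mid G)$ at rate $(k,c)$. Put $L=1-P(G)$. For all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S\sim P^n$,*
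$$R_P(\mathcal A^+(S))\le L+C\,\varepsilon_n\big(L,\ k+c\log(1/\delta)\big).$$

The proof uses classifiers only through their error sets, so the theorem holds for every loss with values in $\{0,1\}$. It also holds for randomized $\mathcal A$.

**Corollary 3.** *Suppose $\mathcal A$ learns every distribution realizable by $\mathcal H$ at rate $(k,c)$. Then for every $P$, with probability at least $1-\delta$,*
$$R_P(\mathcal A^+(S))\le L_{\mathcal H}+C\,\varepsilon_n\big(L_{\mathcal H},\ k+c\log(1/\delta)\big).$$
*If $\mathcal A$ is proper, so is $\mathcal A^+$.*

Thus a class has a proper rule satisfying (1) for all $P,n,\delta$ if and only if it has one satisfying (1) for the realizable $P$. The forward direction is the special case $L=0$.

Applied to the optimal realizable learner of Hanneke (2016), Corollary 3 gives a new proof of the theorem of Mathiasen et al. (2026), up to the constant. Partial concept classes of VC dimension $d$ are learnable at rate $(O(d),O(1))$ (Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy, 2023), so Theorem 2 gives (1) for them as well.

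A compression scheme of size $k$ selects a subsequence $\kappa(S)$ of at most $k$ points and outputs $\rho(\kappa(S))$. It is *stable* if this output is the same for every $S'$ with $\kappa(S)\subseteq S'\subseteq S$.

**Corollary 4.** *Let $(\kappa,\rho)$ be a stable compression scheme of size $k\ge1$ that fits every sample realizable by $\mathcal H$. There is a compression function $\kappa^+$ of size $k$ such that, for every $P$, with probability at least $1-\delta$,*
$$R_P(\rho(\kappa^+(S)))\le L_{\mathcal H}+C\,\varepsilon_n\big(L_{\mathcal H},\ k+\log(1/\delta)\big).$$

### 2.3 An Optimal Agnostic Margin Bound

Let $\mathcal X$ be a separable Hilbert space and let $\mathcal Y=\{-1,1\}$. For $0<\gamma\le r$, define the best margin error
$$L_{r,\gamma}=\inf_{\|w\|=1}P\big(\|x\|>r\ \text{ or }\ y\langle w,x\rangle<\gamma\big).$$
When $L_{r,\gamma}=0$, cycling Perceptron through the data until it makes no mistakes gives the optimal rate (Hanneke and Kontorovich, 2021).

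For nonzero margin error, the sharpest uniform bound is due to Larsen and Schalburg (2025). It exceeds (1) by a factor $\log(1/L)$ under the square root, and by a factor $\log(n\gamma^2/r^2)$ in the last term. These factors are necessary in bounds that hold for all halfspaces at once (Grønlund, Kamma and Larsen, 2020).

**Our contribution.** A learner that outputs a single halfspace can avoid both factors, without knowing $r$ or $\gamma$.

**Theorem 5.** *There is a learning rule whose output $\hat h$ is always a halfspace through the origin, such that for every $P$, $n$ and $\delta$, with probability at least $1-\delta$,*
$$R_P(\hat h)\le\inf_{0<\gamma\le r}\left\{L_{r,\gamma}+C\,\varepsilon_n\left(L_{r,\gamma},\ \frac{r^2}{\gamma^2}+\log\frac1\delta\right)\right\}.$$

Any $\lfloor r^2/\gamma^2\rfloor$ orthogonal vectors of length $r$ are shattered with margin $\gamma$. So whenever the space has at least that dimension, the VC lower bound shows that the rate in Theorem 5 is optimal.

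### 2.4 An Optimal Agnostic Bound for SVM

Let $\mathcal H_d$ be the class of affine halfspaces in $\mathbb R^d$. The general bound for empirical risk minimization (Li, Long and Srinivasan, 2001) exceeds (1) by a factor $\log(1/L)$ under the root, and by $\log(n/d)$ in the last term. See Kontorovich and Larsen (2026) for a detailed study of uniform convergence for halfspaces. The sampling-and-discarding bound of Campi and Garatti (2011) has instead a logarithm of the number of discarded points.

Since SVM is a stable scheme of size $d+1$, Corollary 4 already gives an optimal proper agnostic learner for $\mathcal H_d$. In this case a simpler rule suffices.

**Theorem 6.** *Let $\hat h$ be the hard-margin SVM classifier of a largest linearly separable subset of $S$, with ties between subsets broken arbitrarily. For every $P$, $n$ and $\delta$, with probability at least $1-\delta$,*
$$R_P(\hat h)\le L_{\mathcal H_d}+C\,\varepsilon_n\big(L_{\mathcal H_d},\ d+\log(1/\delta)\big).$$

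## 3 Definitions and Theorems for the Reduction

We use one concentration inequality throughout. If $\hat p$ is the average of $N$ independent Bernoulli$(p)$ variables, then for every $z>0$,
$$\Pr\left(\big|\sqrt{\hat p}-\sqrt p\big|\ge\sqrt{z/N}\right)\le2e^{-z}. \tag{2}$$
This follows from Chernoff's bound and the inequality $\mathrm{KL}(q\|p)\ge(\sqrt q-\sqrt p)^2$.

### 3.1 The Rule $\mathcal A^+$

If $n<4$, output $\mathcal A(\emptyset)$. Otherwise, set aside disjoint *batches* $W_1,W_2,W_4,\ldots$, with one batch $W_m$ of $m$ points for each power of two $m\le n/4$. The remaining $N\ge n/2$ points form the *validation set*, whose empirical measure we denote by $\hat P$. If $\mathcal A$ is randomized, give each batch an independent seed, to be used in all calls on that batch.

**The trees.** We build one tree for each pair of powers of two $1\le b\le m\le n/4$. The number $b$ is a guess for $k+c\log(1/\delta)$, and $\ell=b/m$ is a guess for $L$. Put
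$$b_t=2^tb,\qquad m_t=8^tm,\qquad a_t=b_t/m_t=4^{-t}\ell,\qquad\Delta=\sqrt{\ell b/N}.$$
The tree has levels $t=0,\ldots,t_{\max}$, where $t_{\max}$ is the largest $t$ with $m_t\le n/4$. Level $t$ uses the batch $W_{m_t}$, cut into $b_t$ consecutive *blocks* of $1/a_t$ points each. Since $m_t\le N$, we have
$$b_t/N\le\sqrt{a_tb_t/N}=2^{-t/2}\Delta. \tag{3}$$

Each node $u$ at these levels carries a classifier. We write $E_u$ for its error set, and $R(u)=P(E_u)$. There is also a root at level $-1$, which has no classifier and whose error set is $\emptyset$.

Let $v$ be a node at level $t-1$, where $0\le t\le t_{\max}$. If more than $4\ell m_t$ points of $W_{m_t}$ lie in $E_v$, then $v$ has no children. Otherwise it has one child for every choice of

- a set $J$ of blocks of $W_{m_t}$, and
- a set $B$ of at most $b_t$ points of $W_{m_t}$ that lie in $E_v$.

The child's classifier is $\mathcal A(T)$, where $T$ consists of $B$ and of those points in the blocks of $J$ that lie outside $E_v$.

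Since $4\ell m_t=4^{t+1}b_t$, the number of children of $v$ is at most $2^{b_t}(e\,4^{t+1})^{b_t}\le e^{4(t+1)b_t}$. Multiplying over levels gives
$$\#\{\text{nodes at level }t\}\le e^{8(t+1)b_t}. \tag{4}$$
This count does not depend on $m$, which is the purpose of the blocks. We borrow that device from the proof of the stable compression bound by Bousquet et al. (2020).

**The selection.** For a child $u$ of $v$ at level $t$, put
$$\alpha_u=\hat P(E_u\setminus E_v),\qquad\beta_u=\hat P(E_v\setminus E_u).$$
Delete $u$ and its descendants if $\alpha_u>4a_t$. For the surviving nodes, define
$$U(\text{root})=0,\qquad U(u)=U(v)+\alpha_u-\min\{\beta_u,4a_t\}.$$
Thus $U(u)$ is the validation error of $u$, except that the credit for errors corrected in any one step is capped. Finally, let
$$\mathrm{score}(u)=\max\{U(u),\ \ell/16\}+600\,\Delta .$$
The rule $\mathcal A^+$ outputs the classifier of a surviving non-root node with the smallest score over all trees. If there is no such node, it outputs $\mathcal A(\emptyset)$. Property 1 of Theorem 2 holds by construction.

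### 3.2 Scores Bound the Risk

**Lemma 7.** *Fix a tree $(b,m)$ and $z>0$. With probability at least $1-e^{-b-z}$, every surviving node $u$ of this tree satisfies*
$$R(u)\le U(u)+600\,\Delta+18\sqrt{\ell z/N}+20z/N.$$

**Proof.** Condition on the batches. They determine the tree before any deletions, and they are independent of $\hat P$. Put
$$\eta_t=\sqrt{\big(12(t+1)b_t+z\big)/N}.$$
For each node $u$ at level $t$, and each of its $t+1$ proper ancestors $v$, apply (2) to the two sets $F=E_u\setminus E_v$ and $F=E_v\setminus E_u$. By (4), all of these sets satisfy
$$\Big|\sqrt{\hat P(F)}-\sqrt{P(F)}\Big|\le\eta_t, \tag{5}$$
except with probability at most $\sum_{t\ge0}4(t+1)e^{-4(t+1)b_t-z}\le e^{-b-z}$. Assume that (5) holds.

Let $u$ be a surviving node at level $t$, with path $u_{-1},u_0,\ldots,u_t=u$ from the root. Consider step $s$ of this path, and write $\alpha=\alpha_{u_s}$ and $\beta'=\min\{\beta_{u_s},4a_s\}$. Both are at most $4a_s$, so (5) gives
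$$P(E_{u_s}\setminus E_{u_{s-1}})\le\alpha+4\eta_s\sqrt{a_s}+\eta_s^2,\qquad P(E_{u_{s-1}}\setminus E_{u_s})\ge\beta'-4\eta_s\sqrt{a_s}.$$
Hence step $s$ increases $R-U$ by at most $8\eta_s\sqrt{a_s}+\eta_s^2$.

Let $\tau$ be the largest $s\in\{0,\ldots,t\}$ with $a_s\ge z/N$, or $\tau=-1$ if there is none. For $0\le s\le\tau$, we have $z/N\le\sqrt{a_sz/N}=2^{-s}\sqrt{\ell z/N}$. Together with (3), this yields
$$8\eta_s\sqrt{a_s}+\eta_s^2\le40(s+1)2^{-s/2}\Delta+9\cdot2^{-s}\sqrt{\ell z/N}.$$
Summing over $s$, and using $\sum_{s\ge0}(s+1)2^{-s/2}<12$, we obtain
$$R(u_\tau)\le U(u_\tau)+480\Delta+18\sqrt{\ell z/N}. \tag{6}$$

If $\tau=t$, we are done. Otherwise we treat the remaining steps together. We have $\sum_{s>\tau}4a_s\le6z/N$, and therefore
$$U(u_\tau)\le U(u)+6z/N,\qquad\hat P(E_u\setminus E_{u_\tau})\le\sum_{s=\tau+1}^t\alpha_{u_s}\le6z/N.$$
By (5), (3) and the bound $(t+1)2^{-t/2}\le3/2$,
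$$R(u)-R(u_\tau)\le P(E_u\setminus E_{u_\tau})\le12z/N+2\eta_t^2\le14z/N+36\Delta.$$
Combining these inequalities with (6) proves the lemma. ∎

### 3.3 Some Node Has a Small Score

Fix $P,G,k,c,L,\delta$ as in Theorem 2, and put $D=k+c\log(1/\delta)\ge1$. We now single out one tree.

Let $b$ be the power of two with $2^{14}D\le b<2^{15}D$. We may assume $b\le n/4$, because otherwise the bound in Theorem 2 exceeds $1$ once $C$ is large enough. Let $\ell$ be the smallest of the numbers $1,\frac12,\frac14,\ldots$ that is at least $\min\{1,\max\{8L,4b/n\}\}$. Then $m=b/\ell\le n/4$, so $(b,m)$ is one of our trees. Moreover,
$$L\le\ell\le16L+8b/n,\qquad\text{and either }L\le\ell/8\text{ or }\ell=1. \tag{7}$$

Call a node $v$ at level $t-1$ of this tree *accurate* if

- $P(E_v\cap G)\le a_t/8$, and
- either $P(G^c\setminus E_v)\le a_t/8$ or $a_t=1$.

The root is accurate by (7). Every accurate node satisfies
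$$R(v)\le L+a_t/8\qquad\text{and}\qquad P(G^c\setminus E_v)\le a_t. \tag{8}$$

**Lemma 8.** *Let $0\le t\le t_{\max}$. Condition on the batches used at levels below $t$, and let $v$ be an accurate node at level $t-1$. With probability at least $1-9e^{-b_t/(512c)}$, the node $v$ has a child $u$ with $P(E_u\cap G)\le a_t/32$.*

**Proof.** Each point of $W_{m_t}$ has one of three types, according to whether it lies in $G$, in $G^c\cap E_v$, or in $G^c\setminus E_v$. Let $J$ be the set of blocks with no point of the third type. Let $B$ be the set of points in these blocks that lie in $E_v\cap G$.

The subsequence $T$ defined by $J$ and $B$ consists exactly of the points of $G$ in the blocks of $J$. Its positions depend only on the types. Consequently, given the types, $T$ is an i.i.d. sample from $P(\cdot\mid G)$.

We first check that $(J,B)$ defines a child. We have $P(E_v)\le9\ell/8$ and $P(E_v\cap G)\le a_t/8$. By (2), the batch has at most $4\ell m_t$ points in $E_v$, and at most $a_tm_t=b_t$ points in $E_v\cap G$, except with probability at most $4e^{-b_t/4}$. Let $u$ be the resulting child.

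If $P(G)\le a_t/32$, there is nothing more to prove. So suppose that $m_tP(G)>b_t/32$. We claim that
$$|T|\ge m_tP(G)/8, \tag{9}$$
except with probability at most $4e^{-b_t/256}$.

If $a_t=1$, the blocks are single points. Then $|T|$ is Binomial$(m_t,P(G))$, and the claim follows from (2).

If $a_t<1$, each block independently contains a point of the third type with probability at most $P(G^c\setminus E_v)/a_t\le1/8$. By (2), at least half of the blocks are in $J$, except with probability at most $2e^{-b_t/8}$. Given $J$, the points in these blocks are i.i.d., and each lies in $G$ with probability at least $P(G)$. By (2) again, a fraction at least $P(G)/4$ of them lie in $G$, except with probability at most $2e^{-m_tP(G)/8}\le2e^{-b_t/256}$. This proves (9).

Now condition on the types, and apply Definition 1 with $z=b_t/(512c)$. Since $k\le b_t/512$, we have $k+cz\le b_t/256$. Hence, when (9) holds, except with probability at most $e^{-z}$,
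$$P(E_u\cap G)\le P(G)\cdot\frac{b_t/256}{m_tP(G)/8}=\frac{a_t}{32}.$$
Adding the failure probabilities completes the proof. ∎

**Lemma 9.** *With probability at least $1-\delta/2$, this tree has a surviving non-root node $u$ with $U(u)\le L+20\Delta$.*

**Proof.** We construct a path $u_{-1},u_0,u_1,\ldots$ from the root, and write $E_s=E_{u_s}$. Given an accurate node $u_{s-1}$, let $u_s$ be the child provided by Lemma 8. Stop if $R(u_s)<L$ or $s=t_{\max}$. Otherwise,
$$P(G^c\setminus E_s)=L-R(u_s)+P(E_s\cap G)\le a_s/32=a_{s+1}/8, \tag{10}$$
so $u_s$ is accurate and we can continue. Since $b_s/(512c)\ge32\cdot2^s\log(1/\delta)$, all steps succeed with probability at least $1-\delta/4$.

Let $t$ be the level at which we stop. Then $R(u_t)\le L+a_{t_{\max}}$. The maximality of $t_{\max}$ gives $8^{-t_{\max}}<32m/n$, so
$$a_{t_{\max}}\le\ell\,8^{-t_{\max}/2}\le\sqrt{32\ell b/n}\le6\Delta .$$

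Put $p_s^+=P(E_s\setminus E_{s-1})$ and $p_s^-=P(E_{s-1}\setminus E_s)$. By (8) and (10),
$$p_s^+\le P(E_s\cap G)+P(G^c\setminus E_{s-1})\le9a_s/8\qquad(s\le t),$$
$$p_s^-\le P(E_{s-1}\cap G)+P(G^c\setminus E_s)\le a_s\qquad(s<t).$$
Consider the population version of $U(u_t)$, namely
$$\bar U=\sum_{s=0}^t\big(p_s^+-\min\{p_s^-,4a_s\}\big).$$
The cap is inactive for $s<t$, so those terms sum to $R(u_{t-1})$. Hence
$$\bar U=\max\{R(u_t),\ R(u_{t-1})+p_t^+-4a_t\}.$$
By (8), the second entry is less than $L$. Therefore $\bar U\le L+6\Delta$.

It remains to compare $U(u_t)$ with $\bar U$. The path is independent of the validation set. Apply (2), with $z=b_s/4$, to the two sets at each step $s$. Except with probability at most $\sum_s4e^{-b_s/4}\le\delta/4$, we have for all $s\le t$ that
$$\big|\sqrt{\alpha_{u_s}}-\sqrt{p_s^+}\big|\le\zeta_s\quad\text{and}\quad\big|\sqrt{\beta_{u_s}}-\sqrt{p_s^-}\big|\le\zeta_s,\qquad\text{where }\zeta_s=\sqrt{\frac{b_s}{4N}}\le\frac{\sqrt{a_s}}2.$$
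In particular $\alpha_{u_s}\le4a_s$, so the path survives.

Two numbers in $[0,4a_s]$ whose square roots differ by at most $\zeta_s$ themselves differ by at most $4\zeta_s\sqrt{a_s}$. We apply this to $\alpha_{u_s}$ and $p_s^+$, and to the capped values of $\beta_{u_s}$ and $p_s^-$. By (3),
$$U(u_t)\le\bar U+\sum_s8\zeta_s\sqrt{a_s}\le\bar U+4\Delta\sum_{s\ge0}2^{-s/2}\le L+20\Delta .$$
∎

We can now prove the main theorem. A plain union bound over the guesses $\ell$ would add $\log\log n$ to $D$. The term $\ell/16$ in the score prevents this.

**Proof of Theorem 2.** By Lemma 9 and (7), with probability at least $1-\delta/2$ some surviving node has score at most
$$\sigma:=L+C_0\,\varepsilon_n(L,D),$$
where $C_0$ is a numerical constant. The number $\sigma$ is not random. On this event the selected node also has score at most $\sigma$, so its tree has $\ell\le16\sigma$.

For each tree with $\ell\le16\sigma$, put $i=\lfloor\log_2(16\sigma/\ell)\rfloor\ge0$, and apply Lemma 7 with $z=\ln(4/\delta)+i$. The pair $(b,i)$ determines the tree. So the total failure probability is at most
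$$\frac\delta4\sum_{b\ge1}e^{-b}\sum_{i\ge0}e^{-i}\le\frac\delta4 .$$
When none of these events fails, the output satisfies
$$R_P(\mathcal A^+(S))\le\sigma+18\sqrt{\ell z/N}+20z/N,$$
where $\ell$ and $z$ are those of the selected tree.

We bound the contribution of $i$ in two ways. First, $\ell i\le16\sigma\,i2^{-i}\le8\sigma$. Second, every tree has $\ell\ge4/n$, so $2^i\le4n\sigma$ and hence $i\le4\sqrt{n\sigma}$. It follows that
$$R_P(\mathcal A^+(S))\le\sigma+C\,\varepsilon_n(\sigma,\log(1/\delta)).$$
Since $\sigma=O(L+D/n)$ and $\log(1/\delta)\le D$, the right side is $L+O(\varepsilon_n(L,D))$. ∎

**Remark 10.** The same rule $\mathcal A^+$ handles slower rates. In Definition 1, replace $k$ by a nondecreasing function $k(m)$ such that $k(m)/m^{1/3}$ is nonincreasing. Then the bound $L+C\varepsilon_n(L,D)$ holds for every $D$ satisfying
$$D\ge k(\min\{n,D/L\})+c\log(1/\delta).$$
Indeed, the proof uses $k$ only in Lemma 8. There $m\le2^{15}\min\{n,D/L\}$, so $k(|T|)\le2^tk(m)\le32\cdot2^tD\le b_t/512$, as required.

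For an arbitrary realizable compression scheme of size $k$, the bound of Littlestone and Warmuth (1986) then gives $D=O(k\log\min\{1/L,n/k\}+\log(1/\delta))$. In particular, the excess risk is $O(\sqrt{(k+\log(1/\delta))/n})$ even without stability. Stability removes the remaining logarithm when $L$ is small.

## 4 Details of the Applications

We now prove the remaining results of Section 2.

### 4.1 Proofs for Concept Classes and Stable Compression Schemes

**Proof of Corollary 3.** Choose $h\in\mathcal H$ with $R_P(h)\le L_{\mathcal H}+1/n$, and let $G$ be the complement of $E(h)$. If $P(G)=0$, the bound is trivial. Otherwise $P(\cdot\mid G)$ is realizable, and Theorem 2 applies. Properness follows from property 1. ∎

The next lemma is the bound of Bousquet et al. (2020). We recall its proof because we need it for samples restricted to a set $G$.

**Lemma 11.** *Let $k\ge1$. Suppose that, on samples contained in $G$, the rule $\mathcal A$ is a stable compression scheme of size $k$ that makes no training errors. Then $\mathcal A$ learns every distribution $Q$ with $Q(G)=1$ at rate $(6k,4)$.*

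**Proof.** The claim is trivial for $m<2k$. Otherwise, cut the sample into $2k$ blocks, each with at least $\lfloor m/(2k)\rfloor\ge m/(4k)$ points. Some $k$ of the blocks contain the compression set. By stability, the output equals the output on those $k$ blocks, and it makes no error on the other blocks, which hold at least $m/4$ points. A union bound over the choice of blocks gives $\Pr(R_Q>\varepsilon)\le4^ke^{-\varepsilon m/4}$. Take $\varepsilon=(6k+4z)/m$. ∎

**Proof of Corollary 4.** Put $\kappa(T)=\emptyset$ wherever $\kappa$ is undefined, and let $\mathcal A=\rho\circ\kappa$. Define $\kappa^+(S)=\kappa(T)$, where $T$ is the subsequence selected by $\mathcal A^+$. The bound follows from Lemma 11 and Corollary 3. ∎

### 4.2 Proof of the Optimal Agnostic Margin Bound

**Proof of Theorem 5.** Let $\mathcal A$ be the following version of Perceptron. Start at $v=0$ and cycle through the sample, replacing $v$ by $v+yx$ whenever $y\langle v,x\rangle\le0$. After a full pass with no update, output the halfspace defined by $v$. If the sample is empty or the process never stops, output a fixed halfspace.

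Fix $r$, $\gamma$ and a unit vector $w$, and let
$$G=\{(x,y):\|x\|\le r,\ y\langle w,x\rangle\ge\gamma\}.$$
On samples contained in $G$, there are at most $r^2/\gamma^2$ updates (Novikoff, 1962). Deleting points that never cause an update leaves the sequence of updates unchanged. So on such samples $\mathcal A$ is a stable compression scheme of size $\lfloor r^2/\gamma^2\rfloor$ with no training errors, as observed by Bousquet et al. (2020) and Hanneke and Kontorovich (2021).

By Lemma 11 and Theorem 2, with probability at least $1-\delta$,
$$R_P(\mathcal A^+(S))\le P(G^c)+C\,\varepsilon_n\big(P(G^c),\ r^2/\gamma^2+\log(1/\delta)\big).$$
This is also trivially true if $P(G)=0$. The rule $\mathcal A^+$ does not depend on $(r,\gamma,w)$, and the right side is not random. We may therefore choose $(r,\gamma,w)$ to minimize the right side to within $1/n$. ∎

**Remark 12.** We use Perceptron because, in high dimension, SVM is not a compression scheme of size $r^2/\gamma^2$. Take positive points $e_0+e_i/10$ for $i=1,\ldots,n$, and the negative point $-e_0$. Then $r^2/\gamma^2<2$, yet deleting any positive point changes the SVM solution. So the count of essential support vectors quoted by Hanneke and Kontorovich (2021) cannot be used here. For sharp realizable margin bounds for SVM, see Hanneke and Kontorovich (2026).

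### 4.3 Proof of the Optimal Agnostic Bound for SVM

Put $k=d+1$. An affine function $f(x)=\langle w,x\rangle+w_0$ *violates* $(x,y)$ if $yf(x)<1$. A finite sample $T$ is separable exactly when some affine function violates none of its points. Among such functions, let $f_T$ minimize $(\|w\|,|w_0|)$ in lexicographic order.

This minimizer exists and is unique. The feasible vectors $w$ form a polyhedron, and the feasible offsets for a given $w$ form a closed interval. When both labels occur, $f_T$ is the usual SVM solution.

We use two standard facts, which express the stability of SVM.

- **(a)** Every separable $T$ has a subset $B$ with $|B|\le k$ and $f_B=f_T$.
- **(b)** If $B\subseteq T'$ and $f_B$ violates no point of $T'$, then $f_{T'}=f_B$.

Fact (b) holds because an optimum that remains feasible under additional constraints remains optimal. For (a), the pairs $(w,w_0)$ that are strictly better than $f_T$ form a convex set in $\mathbb R^{d+1}$. No point of this set satisfies all the constraints of $T$. By Helly's theorem, some $d+1$ or fewer of the constraints already exclude it.

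The following count is due to Clarkson (1993) and Matoušek (1995).

**Lemma 13.** *For any finite sample $Z$ and any $j\ge0$, at most $(e(1+j/k))^k$ distinct functions $f_T$, with $T\subseteq Z$ separable, violate at most $j$ points of $Z$.*

**Proof.** Form $T'$ by keeping each point of $Z$ independently with probability $p=k/(j+k)$. Let $f$ be one of the functions being counted, and let $B$ be as in (a). With probability at least $p^k(1-p)^j\ge(p/e)^k$, the set $T'$ contains $B$ and contains no point violated by $f$. On this event $f_{T'}=f$, by (b). The events for distinct functions $f$ are therefore disjoint. ∎

Fix a finite sample $Z$. Let $\mathcal V$ be the family of all sets $\{i\in Z:f_T\text{ violates }i\}$, where $T\subseteq Z$ is separable. Let $j^*=\min_{V\in\mathcal V}|V|$. This is the least number of points whose removal makes $Z$ separable. For $s>0$, put
$$\mathcal V_s=\{V\in\mathcal V:|V|\le j^*+s\}.$$
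The next lemma is the main step. It resembles the packing bound of Haussler (1995), but for these nearly optimal sets the number of errors takes the place of the sample size.

**Lemma 14.** *Let $j=j^*+s$ and $q\ge4s$. If $\mathcal F\subseteq\mathcal V_s$ and any two distinct members of $\mathcal F$ differ in more than $q$ points, then*
$$|\mathcal F|\le2\big(e(1+128j/q)\big)^k.$$

**Proof.** If $q\le32k$, this follows from Lemma 13. Otherwise, form $T$ by keeping each point of $Z$ independently with probability $p=32k/q$.

Fix $V\in\mathcal F$. The set $Z\setminus V$ is separable, and hence so is $T_V=T\setminus V$. Let $V'\in\mathcal V$ be the set of points of $Z$ violated by $f_{T_V}$.

We first bound $|V'\setminus V|$ by the leave-one-out argument (see Gärtner and Welzl, 2001). For $i\in Z\setminus V$, let $\pi_i$ be the probability that $f_{T_V\setminus\{i\}}$ violates $i$. This event is independent of whether $i\in T$. By (a) and (b), it occurs for at most $k$ points $i\in T_V$. So $p\sum_i\pi_i\le k$, and
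$$\mathbb E|V'\setminus V|=(1-p)\sum_i\pi_i\le k/p=q/32 .$$
Also $\mathbb E|T\cap V|\le pj$. By Markov's inequality, with probability at least $1/2$ we have both
$$|V'\setminus V|\le q/8\qquad\text{and}\qquad|T\cap V|\le4pj. \tag{11}$$
Hence there is a choice of $T$ for which (11) holds for at least half of the sets $V\in\mathcal F$.

For each such $V$, the inequality $|V'|\ge j^*$ gives
$$|V\triangle V'|=2|V'\setminus V|+|V|-|V'|\le q/4+s\le q/2 .$$
Distinct sets $V$ therefore give distinct sets $V'$, and so distinct functions $f_{T_V}$. Each of these functions violates at most $4pj$ points of $T$. Lemma 13, applied to the sample $T$, now gives $|\mathcal F|/2\le(e(1+4pj/k))^k$, which is the claim. ∎

**Proof of Theorem 6.** Write $L=L_{\mathcal H_d}$ and $D=k+\log(1/\delta)$. Draw a sample $Z$ of $2n$ i.i.d. points, arranged in $n$ pairs. Use independent fair signs to assign one member of each pair to $S$ and the other to $S'$. Then $S$ and $S'$ are independent samples from $P^n$.

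Let $\hat f$ be the function computed from $S$, and let $\hat V\in\mathcal V$ be the set of points of $Z$ that it violates. We first condition on $Z$, and bound $|\hat V\cap S'|$ in terms of $j^*$.

For $V\subseteq Z$, put $X_V=|V\cap S'|-|V\cap S|$. Fix $V^*\in\mathcal V$ with $|V^*|=j^*$. The set $S\setminus V^*$ is separable, and the learner retains a largest separable subset of $S$. So $|\hat V\cap S|\le|V^*\cap S|$, which is equivalent to
$$|\hat V|-j^*\le X_{\hat V}-X_{V^*}. \tag{12}$$

Each difference $X_V-X_{V'}$ is a Rademacher sum with variance at most $2|V\triangle V'|$. The process is therefore sub-Gaussian in the metric $\sqrt{|V\triangle V'|}$. We use Dudley's inequality in its tail form (Vershynin, 2018, Theorem 8.1.6). For a finite index set with diameter $\theta$ and packing numbers $M(\cdot)$, and for $z\ge1$, it states that with probability at least $1-e^{-z}$,
$$\max_{V,V'}|X_V-X_{V'}|\le C\left(\int_0^\theta\sqrt{\ln M(u)}\,du+\theta\sqrt z\right).$$

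Apply this to $\mathcal V_s\cup\{\emptyset\}$, whose diameter is at most $\sqrt{2j}$, where $j=j^*+s$. For $u\ge2\sqrt s$, Lemma 14 gives $\ln M(u)=O(k\log(j/u^2))$, so this range contributes $O(\sqrt{jk})$ to the integral. For smaller $u$, Lemma 13 gives $\ln M(u)=O(k+k\ln(1+j/k))=O(k+\sqrt{jk})$. Thus, with probability at least $1-e^{-z}$,
$$\max_{V\in\mathcal V_s}|X_V|\le C\left(\sqrt{j(k+z)}+\sqrt{s\big(k+\sqrt{jk}\big)}\right). \tag{13}$$

Put $\Gamma=\sqrt{j^*D}+D$. Apply (13) with $s_i=2^i\Gamma$ and $z_i=\log(1/\delta)+i+2$, for each integer $i\ge0$. We have $(j^*+s_i)D\le2^{i+1}\Gamma^2$ and $k+z_i\le(i+3)D$. So with probability at least $1-\delta/4$,
$$\max_{V\in\mathcal V_{s_i}}|X_V|\le C_12^{3i/4}\,\Gamma\qquad\text{for all }i\ge0,$$
where $C_1$ is a numerical constant.

Let $i$ be the least index with $\hat V\in\mathcal V_{s_i}$. If $i\ge1$, then (12) gives $2^{i-1}\Gamma<2C_12^{3i/4}\Gamma$. So $i$ is bounded by a numerical constant, and
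$$|\hat V\cap S'|=\tfrac12\big(|\hat V|+X_{\hat V}\big)\le\tfrac12j^*+O\big(\sqrt{j^*D}+D\big). \tag{14}$$

We now remove the conditioning on $Z$. Fix a halfspace with risk at most $L+1/n$. The points of $Z$ that it classifies correctly are separable, so $j^*$ is at most its number of errors on $Z$. By (2), with probability at least $1-\delta/4$,
$$j^*/(2n)\le L+O(\varepsilon_n(L,D)).$$
Together with (14), this gives $|\hat V\cap S'|/n\le L+O(\varepsilon_n(L,D))$.

Finally, $\hat h$ is independent of $S'$, and each of its errors on $S'$ lies in $\hat V$. By (2), with probability at least $1-\delta/4$,
$$R_P(\hat h)\le\left(\sqrt{|\hat V\cap S'|/n}+\sqrt{\ln(8/\delta)/n}\right)^2 .$$
On the intersection of the three events, the right side is $L+O(\varepsilon_n(L,D))$. ∎
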